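# The Price of Unannounced Covariates in Constrained Linear Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhou and Hu (2026) identify the best feasible arm for every covariate in a known list, sampling $D$ design points in a $D$-dimensional Gaussian linear model. This paper determines how much of their guarantee survives when the list is revealed in rounds, each of which must be answered before the next is seen. We measure the worst-case loss over all dimensions and instances as the error probability tends to zero. Against their relaxed complexity, the loss with $T$ rounds is exactly a constant $\rho_T$ given by a scalar recursion. It starts at $1,\ 9/8,\ (1+\sqrt2)/2$ and satisfies $\rho_T=2-(2+o(1))(\pi/T)^{2/3}$. With no bound on the number of rounds, the loss is exactly $2$. Against their unrelaxed complexity, it is then strictly larger, between $9/4$ and $3/2+\sqrt2$. With $k$ additional design points and unboundedly many rounds, it is $(1+o(1))\ln k$ as $k\to\infty$.

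## 1. Introduction

Best arm identification (BAI) with covariates seeks a separate decision for each type of individual. In the model of Hu, Zhou and Hu (2026), each arm-covariate pair has a linear objective and a linear constraint, and the agent samples from $D$ fixed design points. They derive a complexity $\mathcal H^*$, relax it to a larger complexity $\mathcal U^*$, and give a duality-based algorithm that asymptotically attains $\mathcal U^*\log(1/\delta)$.

Their sampling rule is computed from the full list of covariates. A clinic, however, may have to certify a treatment for one patient group before learning which groups will follow. It can reuse its data, but it cannot take back samples that turn out to be badly placed. We ask how far the guarantee can be extended to this situation.

Two difficulties arise. The agent does not know which design points will matter again. Moreover, an arm that is both infeasible and suboptimal can be rejected on either ground, and the cheaper ground depends on future covariates.

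Our contributions are the following. All prices are worst-case over the dimension and asymptotic as $\delta\to0$, for covariate sequences fixed in advance.

- With $D$ design points, we find the exact price against $\mathcal U^*$ for every number of rounds. One unannounced batch costs $9/8$, and arbitrarily many cost $2$ (Theorems 3.3 and 3.4).
- Against $\mathcal H^*$, with unboundedly many rounds, the price lies in $[9/4,\ 3/2+\sqrt2]$. Thus the arms with two grounds for rejection strictly raise it (Theorem 4.1).
- With $D+k$ design points and unboundedly many rounds, the price is $(1+o(1))\ln k$. The upper bound depends only on the excess $k$ (Theorem 4.2).

Three lines of research are relevant.

**Best Arm Identification.** Garivier and Kaufmann (2016), Fiez et al. (2019) and Jedra and Proutiere (2020) treat a question that is known from the start. In Camilleri et al. (2021), measurement opportunities arrive sequentially, but the question is again fixed.

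**Online Covering.** Our problem reduces to online covering. For $N$ variables, the general linear and semidefinite methods give ratio $O(\log N)$ (Buchbinder and Naor, 2009; Elad et al., 2016). Here this would be $O(\log D)$, which we replace by constants. Nikolov et al. (2026) study a related online factorization problem. Our nested instances follow the pattern of Karp et al. (1990), and the diagonal encoding of set cover comes from online semidefinite covering. The bound $9/4$ uses a theorem of Tang and Zhang (2026).

**Sharp Inequalities.** The constant $2$ appears in Knopp's (1928) inequality for harmonic means and in the analysis of AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011). Our finite-horizon potentials follow the method of Burkholder (1984). Cox (1984) obtained finite-horizon constants for Doob's inequality in a similar spirit.

## 2. Problem Formulation

An arm $x$ under covariate $c$ has a feature vector $\phi(x,c)\in\mathbb R^D$. The best arm maximizes $\theta^\top\phi(x,c)$ subject to $\beta^\top\phi(x,c)\le b$, over finitely many arms. The threshold $b$ is known, and $\eta=(\theta,\beta)$ is unknown.

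**Assumption 2.1.** The instance is *regular*: each covariate has a unique best feasible arm, and no arm lies on the constraint boundary.

**Assumption 2.2.** Sampling design point $z_h$ returns independent Gaussians with means $\theta^\top\phi(z_h)$ and $\beta^\top\phi(z_h)$ and known variance $\sigma_h^2>0$.

**Design points.** There are $N=D+k$ design points, whose features span $\mathbb R^D$. They are known from the start and need not belong to the arriving covariates. Hu et al. take $k=0$.

**Learning problem.** A finite sequence of finite batches of covariates is fixed in advance. In round $j$, the agent sees the features of batch $j$, takes further samples, and recommends an arm for each covariate in the batch. Only then does it learn whether another batch follows. Let $\tau$ be the total number of samples. An algorithm is $\delta$-PAC if, on every regular instance, it finishes almost surely and all its recommendations are correct with probability at least $1-\delta$.

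**Notation.** For $n\in\mathbb R_+^N$, write $|n|=\sum_hn_h$. Put $\psi_h=\phi(z_h)/\sigma_h$ and
$$\Lambda(n)=\sum_hn_h\psi_h\psi_h^\top,\qquad I_y(n)=\inf_{y^\top u=1}u^\top\Lambda(n)u=\|y\|_{\Lambda(n)^{-1}}^{-2}.$$
For a covariate with arm features $\phi_i$ and best arm $\phi_*$, let
$$A_i=\tfrac12\big(\theta^\top(\phi_*-\phi_i)\big)_+^2\,I_{\phi_*-\phi_i},\qquad B_i=\tfrac12(b-\beta^\top\phi_i)^2\,I_{\phi_i}.$$
The *rates* of this covariate are $B_*$ for the best arm, $A_i$ for each other feasible arm, and $A_i+B_i$ for each infeasible arm. Let $\Gamma_c(n)$ be their minimum. The relaxed minimum $\Gamma^s_c(n)$ replaces $A_i+B_i$ by $B_i$. By homogeneity, the two complexities of Hu et al. are
$$\mathcal H^*=\min\{|n|:\Gamma_c(n)\ge1\ \forall c\},\qquad \mathcal U^*=\min\{|n|:\Gamma^s_c(n)\ge1\ \forall c\},$$
where $c$ ranges over all batches.

**Definition 2.3.** A family of $\delta$-PAC algorithms is *$\rho$-competitive* against $\mathcal B\in\{\mathcal U^*,\mathcal H^*\}$ if every regular instance satisfies
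$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\rho\,\mathcal B.$$
For given $k$, the *price* is the infimum of those $\rho$ attainable for every $D$ and every set of $D+k$ design points. For the price with $T$ rounds, the agent is told that there are at most $T$ rounds.

## 3. Sample Complexity

We first reduce the problem to a deterministic game and then solve the case $k=0$ against $\mathcal U^*$. All proofs are in Appendix A.

### 3.1. An Allocation Game

A *request* is a function $F=I_y$ (single) or $F=I_y+I_{y'}$ (double), with $y,y'\ne0$. Every finite rate has this form, and every finite relaxed rate is single.

In each round, a deterministic *rule* receives finitely many requests. It must increase its allocation $n$ until $F(n)\ge1$ for each of them. Let $\mathrm{OPT}$ be the least $|n|$ satisfying all requests in the sequence.

**Proposition 3.1.** Fix the design points.

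(a) Suppose a finite family of nonempty request sequences forces every rule to have $|n|\ge\rho'\,\mathrm{OPT}$ on some member. Let $\rho<\rho'$. After adding two dimensions and two design points, there is a finite family of regular instances such that, for each $\delta<1/2$, every $\delta$-PAC algorithm satisfies
$$\mathbb E[\tau]\ge\rho\,\mathcal H^*\,\mathrm{kl}(\delta,1-\delta)$$
on one of them. Each request becomes one covariate with at most three arms. If all requests are single, two arms suffice and $\mathcal U^*=\mathcal H^*$.

(b) Suppose that for every $\varepsilon>0$ some rule guarantees $|n|\le\rho\,\mathrm{OPT}+\varepsilon$. Then there is a $\rho$-competitive family against $\mathcal H^*$. If the guarantee covers only single requests, the conclusion holds against $\mathcal U^*$.

Both parts preserve the number of rounds.

### 3.2. Sample Complexity Lower Bound

For $\rho\in[1,2]$ and $0\le u\le\rho-1$, define
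$$\ell(u)=\frac1{2(\sqrt\rho-\sqrt u)},\qquad J(u)=2\ell(u)\sqrt u-\ell(u)^2=u-\big(\ell(u)-\sqrt u\big)^2.$$
Call $\rho$ *$T$-admissible* if the recursion
$$u_T=\rho-1,\qquad u_j=J(u_{j+1})\tag{1}$$
stays nonnegative down to $j=1$. Let $\rho_T$ be the least $T$-admissible value.

**Lemma 3.2.** The constants $\rho_T$ exist, and
$$\rho_1=1,\qquad\rho_2=\frac98,\qquad\rho_3=\frac{1+\sqrt2}2,\qquad\rho_T=2-(2+o(1))\Big(\frac\pi T\Big)^{2/3}.$$

**Theorem 3.3.** Let $1\le\rho<\rho_T$. There are a design set with $k=0$ and a finite family of regular instances such that, for each $\delta<1/2$, every $\delta$-PAC algorithm satisfies
$$\mathbb E[\tau]\ge\rho\,\mathcal U^*\,\mathrm{kl}(\delta,1-\delta)$$
on one of them. These instances have at most $T$ rounds, one two-armed covariate per round, and $\mathcal U^*=\mathcal H^*$.

The game with two rounds shows the mechanism. The first request asks that the harmonic mean of $n_1,n_2$ be at least $1$. One coordinate is then at least $1$, and the second request asks that the other reach $2$. The rule pays at least $3$, whereas the values $2/3$ and $2$ satisfy both requests at cost $8/3$.

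### 3.3. Sample Complexity Upper Bound

When $k=0$, choose coordinates in which $\psi_h=e_h$. A single request then reads $\sum_hy_h^2w_h\le1$, which is linear in $w_h=1/n_h$.

Given a bound $T$, take $\rho=\rho_T$, $\ell_j=\ell(u_j)$ from (1), and $\ell_{T+1}=\infty$. Without a bound, take $\rho=2$, $u_j=1/2$ and $\ell_j=1/\sqrt2$ for all $j$.

---

**Algorithm 1** Allocation rule for single requests

**Initialization:** Fix $\varepsilon>0$ and set $n=0$.

**In round $j$:**

1. Let $\mathcal F_j$ be the set of $w\in(0,1/\varepsilon]^D$ satisfying all requests received so far.
2. Put $q_h(s)=\min\{\ell_{j+1}^2\max(n_h,1/s)^2,\ \rho/s^2\}$.
3. Choose $\hat w\in\mathcal F_j$ maximizing the concave function $\sum_h\int_1^{w_h}q_h(s)\,ds$.
4. Set $n_h\leftarrow\max(n_h,1/\hat w_h)$.

---

**Theorem 3.4.** For $k=0$, Algorithm 1 satisfies $|n|\le\rho(\mathrm{OPT}+D\varepsilon)$. Consequently, the price against $\mathcal U^*$ is exactly $\rho_T$ with $T$ rounds, and exactly $2$ with no bound on the rounds.

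## 4. The Unrelaxed Complexity and Larger Design Sets

In this section the number of rounds is unbounded. The benchmark $\mathcal H^*$ can choose the ground for rejecting each arm with knowledge of later covariates. The next result shows that this advantage is real but bounded.

**Theorem 4.1.** For $k=0$, the price against $\mathcal H^*$ is at least $9/4$ and at most $3/2+\sqrt2$.

Additional design points give the benchmark a choice among estimators as well. This advantage grows without bound.

**Theorem 4.2.** For $k\ge1$ and $0<\zeta\le1/8$, the price against either benchmark is at most
$$\frac{1+3\zeta}{1-3\zeta}\Big(1+\ln\frac{k}{\zeta^4}\Big).$$
As $k\to\infty$, both prices equal $(1+o(1))\ln k$.

## 5. Conclusion

With $D$ design points, the asymptotic guarantee $\mathcal U^*\log(1/\delta)$ extends to $T$ rounds of covariates at a worst-case loss of exactly $\rho_T<2$. Keeping the number of extra design points bounded is what keeps the loss bounded over arbitrarily many rounds. We have not determined the exact constant in Theorem 4.1. Our upper bounds are asymptotic, and their finite-confidence versions remain open.

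## A. Technical Appendices

### A.1. Proof of Proposition 3.1

Write $\|\eta\|_n^2=\theta^\top\Lambda(n)\theta+\beta^\top\Lambda(n)\beta$. For a covariate $c$, let $\mathrm{Alt}_c$ be the union of the sets
$$\{\eta':\beta'^\top\phi_*\ge b\},\qquad\{\eta':\beta'^\top\phi_i\le b,\ \theta'^\top\phi_i\ge\theta'^\top\phi_*\}\quad(i\ne *).$$
Changing the linear form with coefficient vector $y$ by $\Delta$ costs squared seminorm $\Delta^2I_y(n)$, and the costs for $\theta$ and $\beta$ add. Hence, as in Hu et al.,
$$\Gamma_c(n)=\inf_{\eta'\in\mathrm{Alt}_c}\tfrac12\|\eta'-\eta\|_n^2.\tag{2}$$

**Part (a).** Add the unit-variance design points $e_{D+1},e_{D+2}$. For a large $\kappa$, set $\theta=\kappa^2e_{D+1}$, $\beta=\kappa^2e_{D+2}$ and $b=\sqrt2$. Let $[y;\mu,\nu]$ denote the feature $(y,\mu/\kappa^2,\nu/\kappa^2)$, whose objective and constraint means are $\mu$ and $\nu$.

Every covariate has an arm with feature zero. Its other arms are:

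- for $F=I_y$, the arm $[y;\kappa,0]$;
- for $F=I_y+I_{y'}$, the best arm $[y+y';\kappa,-\kappa]$ and the infeasible arm $[y';\kappa-\sqrt2,2\sqrt2]$.

The new matrix $\Lambda$ is block diagonal, so $\Gamma_c\le F$, where $F$ ignores the two new counts. For each fixed $n>0$, we have $\Gamma_c(n)\to F(n)$ as $\kappa\to\infty$: the new feature coordinates vanish and the other rates diverge. Slightly enlarging an optimal allocation therefore gives $\mathcal H^*\le(\rho'/\rho)\mathrm{OPT}$ throughout the finite family, once $\kappa$ is large. In the single case, $\Gamma_c^s=\Gamma_c$.

Fix a $\delta$-PAC algorithm. We may assume that its expected sample counts on this family are finite. Let $n^j$ be the vector of expected counts after round $j$, divided by $\mathrm{kl}(\delta,1-\delta)$. It is nondecreasing in $j$. Since $\eta$ is common to the family, it depends only on the first $j$ batches.

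For $c$ in batch $j$, the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives $\frac12\|\eta'-\eta\|_{n^j}^2\ge1$ for every regular $\eta'$ with a different best arm at $c$. Such parameters are dense in $\mathrm{Alt}_c$. Indeed, the zero arm is always feasible and each covariate has distinct features, so the irregular parameters lie in finitely many hyperplanes, and each nonempty piece of $\mathrm{Alt}_c$ is the closure of its interior.

By (2), $F(n^j)\ge\Gamma_c(n^j)\ge1$. Thus $(n^j)$ is a rule, and on some member $\mathbb E[\tau]/\mathrm{kl}(\delta,1-\delta)\ge\rho'\mathrm{OPT}\ge\rho\mathcal H^*$.

**Part (b).** Put $L=\log(1/\delta)$. Take $\lceil\sqrt L\rceil$ pilot samples at each design point. Let $\tilde\eta$ be their least squares estimate, rounded to a grid of mesh $1/L$. In round $j$, proceed as follows.

1. Compute the rates, or the relaxed rates, under $\tilde\eta$. In doing so, replace each estimated objective gap or absolute constraint margin $\Delta$ by $(\Delta-L^{-1/10})_+$.
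2. Give the finite rates to the rule with $\varepsilon=1/L$, obtaining $n^j$.
3. Raise the post-pilot counts to $\max\{1,\lceil(L+L^{9/10})n_h^j\rceil\}$.
4. From the post-pilot data, form the least squares $\chi^2_{2D}$ confidence ellipsoid with error probability $\delta/(2j(j+1))$. Answer if each covariate in the batch has the same unique best feasible arm throughout it.

Switch permanently to a fallback if the estimated instance is irregular, a rate vanishes identically, $|n^j|>L$, or step 4 fails. In its epoch $r=1,2,\ldots$, the fallback draws $2^r$ fresh samples per design point and forms an ellipsoid with error probability $\delta2^{-r-1}$. It answers whenever its latest ellipsoid passes the test in step 4, and otherwise starts the next epoch.

Given the pilot, the planned counts are deterministic. All stated coverage probabilities are therefore exact, and the errors sum to at most $\delta$. On a fixed regular instance, all answers are constant near $\eta$. Gaussian tail bounds then show that the fallback terminates, with expected cost $O(L)$.

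With probability $1-o(1/L)$, we have $\|\tilde\eta-\eta\|\le L^{-1/5}$ and the $\chi^2$ estimation error of every round is at most $\sqrt L$. On this event, for large $L$, the estimated best arms and feasible sets are correct. Each supplied rate lies between $1-o(1)$ and $1$ times the true one, uniformly in $n$. Hence
$$\Gamma_c(n^j)\ge1\ \text{ for $c$ in batch $j$},\qquad |n^j|\le\rho\mathcal B+o(1).$$
The ellipsoid has squared radius $2L+O(\sqrt L)$. In the seminorm of the post-pilot counts, each of its points therefore satisfies
$$\tfrac12\|\eta'-\eta\|^2\le L+O(L^{3/4})<L+L^{9/10}.$$
By (2), the ellipsoid misses $\mathrm{Alt}_c$, so step 4 succeeds. The cost on this event is $\rho\mathcal BL+o(L)$ at most. Otherwise, at most $O(L^2)$ samples precede the fallback, so the complementary event contributes $o(L)$. ∎

### A.2. Proof of Lemma 3.2

Write $v=\sqrt u$ and $\ell=\ell(u)$. We will repeatedly use
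$$2\ell\sqrt\rho=1+2\ell v,\qquad \frac1{2\sqrt2}\le\ell\le\frac{\sqrt\rho+\sqrt{\rho-1}}2<\sqrt\rho.\tag{3}$$
Differentiation gives $J'(u)=2\ell^2(\sqrt\rho-\ell)/v>0$. For $\rho=2$ we have $J(1/2)=1/2$, so the iterates stay in $[1/2,1]$. The admissible set thus contains $2$. It is closed by continuity, so $\rho_T$ exists. Clearly $\rho_1=1$.

Put $d=(\sqrt\rho-\sqrt{\rho-1})/2$. Then $J(u)\ge0$ exactly when $4v(\sqrt\rho-v)\ge1$, that is, when $u\ge d^2$. Also $J(\rho-1)=\rho-1-d^2$. So $2$-admissibility means $\rho-1\ge d^2$, and $3$-admissibility means $\rho-1\ge2d^2$. These give $\rho_2$ and $\rho_3$.

For the asymptotics, set $\epsilon=2-\rho$, $t=v-\sqrt\rho/2$ and $E=\epsilon/2+2t^2$. Then
$$u-J(u)=\ell^2E^2.$$
The number of nonnegative iterates is therefore bounded when $\epsilon$ is bounded away from zero.

Fix a small $a>0$ and let $0<\epsilon\le a^2$. Only $O_a(1)$ iterates have $|t|\ge a$. When $|t|<a$, both $\ell$ and $v$ equal $(1+O(a))/\sqrt2$. One step then decreases $t$ by $(1+O(a))E^2/(2\sqrt2)$, and $E$ varies by a factor $1+O(a)$ over that step. The number of nonnegative iterates is consequently
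$$(1+O(a))\,2\sqrt2\int_{-a}^a\frac{dt}{(\epsilon/2+2t^2)^2}+O_a(1).$$
Letting $\epsilon\to0$ and then $a\to0$ shows that this number is asymptotic to $2\sqrt2\,\pi\epsilon^{-3/2}$. Admissibility means that it is at least $T$, which gives the formula. ∎

### A.3. Proof of Theorem 3.3

Use the standard basis as the design. Let $\mathrm{hm}_S(n)$ be the harmonic mean of $(n_h)_{h\in S}$. The single request with $y=\sqrt{H/|S|}\,\mathbf 1_S$ says that $\mathrm{hm}_S(n)\ge H$.

**Nested requests.** For positive weights $m_i$ and values $Y_i$, $i\le t$, define
$$H_j=\frac{\sum_{i\ge j}m_i}{\sum_{i\ge j}m_i/Y_i}.$$
Suppose the $m_i$ are integers, and start with a set $S_1$ of $\sum_im_i$ coordinates. In round $j$, request $\mathrm{hm}_{S_j}(n)\ge H_j$. Then obtain $S_{j+1}$ by deleting the $m_j$ coordinates of $S_j$ with the largest allocations.

The arithmetic mean dominates the harmonic mean, so the deleted coordinates carry at least $m_jH_j$. Offline, assigning $Y_j$ to each of them satisfies every request. Therefore
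$$|n|\ge\sum_jm_jH_j,\qquad\mathrm{OPT}\le\sum_jm_jY_j.\tag{4}$$
There are finitely many possible chains $(S_j)$. By scaling, continuity and Proposition 3.1(a), it suffices to find real weights, with $t\le T$, such that $\sum_jm_j(H_j-\rho Y_j)>0$.

**Choosing the weights.** Let $\Delta_j$ be the supremum of this sum over lists of length $T-j+1$ that have total weight $1$ and first harmonic mean $1$. We claim that $\Delta_j\ge-u_j$ as long as (1) is defined. For $j=T$, this is an equality.

Suppose $u_{j+1}\ge0$, and write $v=\sqrt{u_{j+1}}$, $\ell=\ell(u_{j+1})$. Take $0<w<1<w'$ and $p$ with $pw+(1-p)w'=1$. Given a normalized list of length $T-j$, multiply its weights by $p$ and its values by $1/w$. Then prepend the value $1/w'$ with weight $1-p$. The new list is normalized, so by induction
$$\Delta_j\ge(1-p)(1-\rho/w')-p\,v^2/w.$$
Choose $w'=\sqrt\rho/\ell$ and $w=v/\ell$, letting $w\downarrow0$ if $v=0$. These choices are allowed: $w'>1$ by (3), and $w=2v(\sqrt\rho-v)\le\rho/2<1$.

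By (3), the affine function $s\mapsto\ell^2s-2\ell v$ equals $1-\rho/w'$ at $w'$ and $-v^2/w$ at $w$. Averaging gives $\Delta_j\ge\ell^2-2\ell v=-u_j$, proving the claim.

Since $\rho$ is not $T$-admissible, some $u_j$ with $j\ge1$ is negative. Then $\Delta_j>0$. ∎

### A.4. Proof of Theorem 3.4

For $x\ge0$ and $w>0$, define
$$W_j(x,w)=\min_{0\le a\le\ell_jx}\big(x+a^2w-2\sqrt\rho\,a\big).$$
In the bounded case, put $W_{T+1}(x,w)=x-\rho/w$. Each $W_j$ is concave and continuously differentiable in $w$, with derivative $\min(\ell_j^2x^2,\rho/w^2)$ for $x>0$. Since $\ell_j$ is nondecreasing in $j$,
$$W_j\ge W_{j+1}\ge x-\rho/w.\tag{5}$$

If $xw\le1$ and $\ell_j<\infty$, then (3) gives
$$W_j(x,w)=\ell_j^2x^2w-2\ell_j\sqrt{u_j}\,x\ \ge\ -u_j/w.$$
The same formula and $u_j=J(u_{j+1})$ give $W_{j+1}(1/w,w)=-u_j/w$. For $j=T$, this identity holds because $u_T=\rho-1$. Using (5) when $xw>1$, we obtain in all cases
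$$W_{j+1}\big(\max(x,1/w),w\big)\le W_j(x,w).\tag{6}$$

We show that the allocation before round $j$ satisfies
$$\sum_hW_j(n_h,w_h)\le0\qquad\text{for all }w\in\mathcal F_{j-1}.\tag{7}$$
This holds initially because $W_1(0,w)=0$.

The maximizer in step 3 exists, since the objective is bounded above in each coordinate and tends to $-\infty$ when any $w_h\to0$. Let $n'$ be the updated allocation. It satisfies all requests because $1/n'_h\le\hat w_h$.

By construction, $q_h(\hat w_h)=\partial_wW_{j+1}(n'_h,\hat w_h)$. The first-order condition for step 3 therefore shows that $\hat w$ also maximizes the concave function $\sum_hW_{j+1}(n'_h,w_h)$ over $\mathcal F_j$. For $w\in\mathcal F_j\subseteq\mathcal F_{j-1}$, inequalities (6) and (7) yield
$$\sum_hW_{j+1}(n'_h,w_h)\le\sum_hW_{j+1}(n'_h,\hat w_h)\le\sum_hW_j(n_h,\hat w_h)\le0.$$
This completes the induction.

After the last round, apply (5) and (7) with $w_h=1/(n_h^*+\varepsilon)$, where $n^*$ is optimal offline. This gives $|n|\le\rho(\mathrm{OPT}+D\varepsilon)$. The prices follow from Proposition 3.1(b), Theorem 3.3 and $\rho_T\to2$. ∎

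### A.5. Proof of Theorem 4.1

Both remaining upper bounds use continuous rules. Start at $n=\varepsilon\mathbf 1$ and process requests one at a time. While $F(n)<1$, follow $\dot n=V(n)$, where $V\ge0$ depends on the request and is smooth on the positive orthant.

**Lemma A.1.** Suppose $|V|\le\bar V$. Let $g\ge0$ be bounded and integrable, and let $\gamma>0$. Suppose that whenever $n,n^*>0$ and $F(n)\le F(n^*)$,
$$\sum_hV_h(n)\,g(r_h)\ge\gamma,\qquad\text{where }r_h=n_h/n_h^*.$$
Then the rule terminates with $|n|\le N\varepsilon+(\bar V/\gamma)\big(\int_0^\infty g\big)\mathrm{OPT}$.

*Proof.* Fix $n^*>0$ satisfying all requests. The nonnegative potential $\sum_hn_h^*\int_0^{r_h}g$ grows at rate at least $\gamma$ and never exceeds $|n^*|\int g$. This bounds the total running time. Multiply by $\bar V$ and let $|n^*|\downarrow\mathrm{OPT}$. ∎

For $y\ne0$, define the probability vector
$$s_h^y=I_y(n)\,n_h\big(\psi_h^\top\Lambda(n)^{-1}y\big)^2.$$
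When $k=0$ and $\psi_h=e_h$, we have $s_h^y=I_y(n)y_h^2/n_h$, and so
$$\sum_hs_h^yr_h=I_y(n)/I_y(n^*).\tag{8}$$
Moving along $s^y$ then adds a multiple of $y_h^2$ to $n_h^2$. This is the square-root recovery map of Hu et al. (their equation (22)), unnormalized and with multipliers that only increase.

**Upper bound.** Split each single request into two equal terms. For $F=I_y+I_{y'}$, put $a=I_y(n)/F(n)$ and $a'=1-a$. With $R>1$, take
$$V=(R-a')s^y+(R-a)s^{y'},\qquad g(r)=(R-r)_+.$$
Then $|V|=2R-1$. Let $t=I_y(n^*)/F(n^*)$. Jensen's inequality, (8) and $F(n)\le F(n^*)$ give
$$\sum_hV_hg(r_h)\ge(R-a')\Big(R-\frac at\Big)_++(R-a)\Big(R-\frac{a'}{1-t}\Big)_+.$$
For $t\ge1-a'/R$, the first term is at least $R(R-1)$. For $t\le a/R$, the second is. Between these points both brackets are nonnegative and the sum is concave in $t$, so the same bound holds.

Lemma A.1 gives ratio $R(2R-1)/(2(R-1))$, which equals $3/2+\sqrt2$ at $R=1+1/\sqrt2$. Apply Proposition 3.1(b).

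**Lower bound.** In online fractional vertex cover, edges arrive one at a time, and nondecreasing weights $x_v\in[0,1]$ must satisfy $x_u+x_v\ge1$ on every edge. Tang and Zhang (2026, Theorem 1) prove that no deterministic algorithm has competitive ratio below $2$, even on bipartite graphs.

For each $\epsilon>0$, some fixed finite vertex set already forces a ratio above $2-\epsilon$. Otherwise, take $(2-\epsilon)$-competitive algorithms on $\{1,\dots,m\}$ for all $m$. A diagonal subsequence converges on every finite edge sequence. By Fatou's lemma its limit is $(2-\epsilon)$-competitive, a contradiction.

Give each vertex $v$ of this finite set its own block of $s$ coordinates, with the standard basis as the design. Encode an edge $uv$ by the double request $\mathrm{hm}_u(n)+\mathrm{hm}_v(n)\ge1$. Any rule induces the online cover $x_v=\min(1,\mathrm{hm}_v(n))$.

Present a bipartite edge sequence with $\sum_vx_v\ge(2-\epsilon)|C|$, where $C\ne\emptyset$ is a minimum vertex cover. Since $x_v\le1$, the blocks outside $C$ carry at least $(1-\epsilon)s|C|$.

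Next run the nested requests of Appendix A.3 in each block of $C$, deleting one coordinate at a time. When $i$ coordinates remain, request harmonic mean $\sqrt{s/i}$. As in (4), the block ends with at least
$$\sum_{i=1}^s\sqrt{s/i}=(2+o(1))s.$$

Offline, give the coordinate deleted at size $i$ the value
$$Y_i=\frac{\sqrt s}{i^{3/2}-(i-1)^{3/2}}.$$
The reciprocals telescope, so all nested requests hold. Each block of $C$ has harmonic mean $1$, so all edge requests hold too. The cost per block is $(4/3+o(1))s$.

As $s\to\infty$, the forced ratio approaches $(3-\epsilon)/(4/3)$. For fixed $s$, only finitely many sequences occur, since edges need not repeat. Apply Proposition 3.1(a) and let $\epsilon\to0$. ∎

### A.6. Proof of Theorem 4.2

**Upper bound.** Let $X$ have rows $\sqrt{n_h}\psi_h^\top$, and let $P$ be the orthogonal projection onto its column space. The numbers $p_h=1-P_{hh}$ are nonnegative and sum to $k$.

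For each term $I_y$ of the request, put $\alpha_y=I_y(n)/F(n)$. With $Q=k/\zeta^3$, take
$$V=\sum_y(\alpha_y+\zeta)s^y+\frac\zeta kp,\qquad g(r)=\min(1/r,Q)\,\mathbb I(r\le1/\zeta).$$
Then $|V|\le1+3\zeta$ and $\int g=1+\ln(k/\zeta^4)$. By Lemma A.1 and Proposition 3.1(b), it suffices to prove $\sum_hV_hg(r_h)\ge1-3\zeta$.

Let $S=\{h:r_h\le1/Q\}$. If $\sum_{h\in S}p_h\ge\zeta^2$, the last term of $V$ alone contributes at least $1$. Assume otherwise.

Fix a term $y$, and put $\mu_y=\min\{I_y(n^*)/I_y(n),1/\zeta\}$. Both $\mu_y$ and $s^y$ are unchanged by rescaling $y$, so for this calculation assume $I_y(n)=1$. Define
$$a=X\Lambda(n)^{-1}y,\qquad a_h^*=\sqrt{n_h^*}\,\psi_h^\top\Lambda(n^*)^{-1}y,\qquad v_h=a_h^*/\sqrt{r_h}.$$
Then $a_h^2=s_h^y$ and $\|a^*\|^2\le1/\mu_y$. Since $X^\top v=y$, we have $Pv=a$ and $\langle a,v\rangle=1$.

Row $h$ of $I-P$ has squared norm $p_h$, so $\|(v-a)_S\|\le\zeta\|v\|$. Also $\|v_{S^c}\|\le\sqrt{Q/\mu_y}$. Hence
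$$(1-\zeta)\|v_S\|\le1+\zeta\sqrt{Q/\mu_y}\le2\zeta\sqrt{Q/\mu_y},$$
where the last step uses $Q/\mu_y\ge\zeta^{-2}$. As $\zeta\le1/8$, it follows that $\|v_S\|^2\le\zeta Q/\mu_y$. By Cauchy–Schwarz,
$$1\le\Big(\sum_hs_h^y\min(1/r_h,Q)\Big)\Big(\|a^*_{S^c}\|^2+\frac{\|v_S\|^2}Q\Big),$$
and the second factor is at most $(1+\zeta)/\mu_y$. Truncating at $r=1/\zeta$ loses at most $\zeta$, so
$$\sum_hs_h^yg(r_h)\ge\frac{\mu_y}{1+\zeta}-\zeta.$$

Finally, $\sum_y(\alpha_y+\zeta)\mu_y\ge1$. Indeed, either some $\mu_y=1/\zeta$, or $\sum_y\alpha_y\mu_y=F(n^*)/F(n)\ge1$. Therefore
$$\sum_hV_hg(r_h)\ge\frac1{1+\zeta}-\zeta(1+2\zeta)\ge1-3\zeta.$$
For large $k$, the choice $\zeta=1/\ln k$ gives ratio $\ln k+O(\ln\ln k)$.

**Lower bound.** Take a complete $q$-ary tree of depth $d$. Create one coordinate for each pair $(a,S)$ consisting of an internal node and a nonempty set of its children. A leaf *covers* $(a,S)$ if it lies in the subtree of a child in $S$. Each leaf covers $d2^{q-1}$ coordinates.

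For each leaf, take $d2^{q-1}$ columns of a Sylvester–Hadamard matrix of order at most $d2^q$. Place the resulting rows on the coordinates that the leaf covers, and use them as unit-variance design points. Spreading mass $1$ evenly over these points makes $\Lambda$ the diagonal indicator of the covered coordinates. Include the standard basis in the design as well. The excess number of design points is at most $q^dd2^q$.

Start at the root, with $S$ the set of all its children. At node $a$, while $|S|\ge2$, request $I_e$ for the basis vector $e$ of coordinate $(a,S)$. Then delete from $S$ the child whose subtree carries the most mass. When one child remains, descend to it and repeat.

Since $I_e(n)\le e^\top\Lambda(n)e$, the point $e$ and the subtrees in $S$ together carry mass at least $1$. Thus $e$ and the deleted subtree carry at least $1/|S|$. These groups of design points are disjoint across requests, so
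$$|n|\ge d\sum_{i=2}^q\frac1i\ge d(\ln q-1).$$
The final leaf covers every request, so $\mathrm{OPT}\le1$.

Given $k$, choose the largest $d$ with $q^dd2^q\le k$. Pad the design with copies of one basis point, whose masses are counted together. For fixed $q$, we have $d=(1-o(1))\ln k/\ln q$. All requests are single, so Proposition 3.1(a) applies to both benchmarks. Letting $k\to\infty$ and then $q\to\infty$ completes the proof. ∎
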